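# A full-Newton step feasible interior-point algorithm beyond sufficient matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $P_*(\kappa)$-matrices, that is, the sufficient matrices, are often described as the largest class for which interior-point methods for the linear complementarity problem converge globally and polynomially without extra conditions. We determine in which sense this is true. We give a randomized full-Newton step feasible algorithm that works for every matrix in the larger class $P_0\cap Q_0$ and every strictly feasible starting point. In exact arithmetic it finds an $\epsilon$-solution in an expected $O(n^6\nu L^3)$ iterations. Here $L$ is the input length, including the starting point and $\epsilon$, and $\nu$ is a crossing number of the scaled matrix, which replaces $\kappa$. This number never exceeds $3^{n-1}$. It is at most $\sqrt{1+4\kappa}$ for a $P_*(\kappa)$-matrix with a central start. Within $P_0\cap Q_0$, it equals $1$ for $Z$-matrices and tridiagonal matrices and is polynomial in $n$ for fixed rank. No larger class is possible if the Newton system must be nonsingular at every strictly feasible point. We also prove that for a non-sufficient $P_0$-matrix, no method that stays in a wide neighborhood with bounded gap has an iteration bound depending only on the matrix and the required gap reduction.

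**Keywords:** interior-point methods, linear complementarity problem, sufficient matrix, $P_0$-matrix, full-Newton step, polynomial complexity

## 1. Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad (x,s)\ge 0. \tag{1}$$

Products, quotients and functions of vectors are taken componentwise. We write $e$ for the all-one vector, $e_k$ for the unit vectors, $X=\mathrm{diag}(x)$ and $S=\mathrm{diag}(s)$. A pair with $s=Mx+q$ is feasible if it is nonnegative, and strictly feasible if it is positive. A feasible pair with gap $x^Ts\le\epsilon$ is an $\epsilon$-solution.

The matrix $M$ is in $P_0$ if its principal minors are nonnegative. It is in $Q_0$ if (1) is solvable whenever it is feasible. It is in $P_*(\kappa)$ if, for every $h$, the negative products $h_k(Mh)_k$ have total modulus at most $1+4\kappa$ times the sum of the positive ones. Väliaho [17] proved that the union of the classes $P_*(\kappa)$ is the class of sufficient matrices of Cottle et al. [6]. This is a proper subclass of $P_0\cap Q_0$, which also contains all row sufficient matrices and all singular M-matrices. Aganagić and Cottle [1] showed that Lemke's pivoting method processes the whole of $P_0\cap Q_0$.

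Kojima et al. [14] obtained an interior-point method (IPM) with $O((1+\kappa)\sqrt nL)$ iterations for $P_*(\kappa)$-LCP. For $P_0$-matrices they proved convergence under the additional assumption that the level sets of the gap are bounded, and they showed that general $P_0$-LCP is NP-hard. Ye and Pardalos [18] bounded the work of potential reduction by a condition number that involves both $M$ and $q$. Illés et al. [11] treated arbitrary matrices, but their method may stop with a certificate that $M\notin P_*(\kappa)$. Kheirfam and Haghighi [12] used the transformation technique of Darvay [7] to derive a new full-Newton step method, with the bound

$$O\Big((4+7\kappa)\sqrt n\,\log\frac{(x^0)^Ts^0}{\epsilon}\Big). \tag{2}$$

Recently, E.-Nagy and Végh [9] replaced $\kappa$ by its best value under rescaling, and Ma et al. [15] reduced the dependence on $\kappa$ to $\sqrt{1+\kappa}$. Both results concern sufficient matrices.

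Kheirfam and Haghighi motivate their work by the common view that polynomial global convergence of IPMs cannot be proved on any larger class without extra conditions. A similar view is expressed in [15]. Here "polynomial" allows a dependence on a matrix parameter, such as $\kappa$, that may be exponentially large. Is this view correct? We show that the answer depends on whether the bound may involve the size of the data.

- **If it may, the class extends to $P_0\cap Q_0$.** From any strictly feasible point, a randomized variant of the method of [12] takes an expected $O(n^6\nu L^3)$ iterations (Theorem 1). Roughly, $\nu$ counts how often one coordinate of a center passes a given level while a single weight varies. It is finite for every $P_0$-matrix, and polynomially bounded on several families that contain non-sufficient matrices (Lemma 8). The class cannot be enlarged if the Newton system is to be nonsingular at all strictly feasible points (Lemma 9).
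- **If it may not, the view is correct for path-following methods.** A bound of the form (2) fails for every non-sufficient $P_0$-matrix, for all directions and step lengths that keep the method in a wide neighborhood with bounded gap (Theorem 2).

To our knowledge, Theorem 1 is the first interior-point iteration bound valid on all of $P_0\cap Q_0$. On $P_*(\kappa)$ with a central start, it has the same exponent of $\kappa$ as [15], with larger powers of $n$ and $L$. It does not give a polynomial-time algorithm for the whole class.

We take from Ma et al. [15] the idea of measuring Newton steps in a norm built from maximum path products, which rests on a theorem of Rump [16]. For non-sufficient matrices these products are unbounded. Our main step is to dominate them by minors and to recognize the minors as Jacobians, which can be integrated over a random family of paths. Generic homotopies for complementarity problems appear in [13]. Averaging along random homotopies is familiar from polynomial equation solving [2], and integral geometry was combined with Bézout's theorem to study the central path in [8].

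Sect. 2 describes the path, the search directions and the algorithm. Sect. 3 proves the iteration bound. Sect. 4 estimates $\nu$ and establishes the two maximality results. Sect. 5 contains closing remarks.

## 2. A randomized full-Newton step feasible IPM

We use the following standard facts [5].

**(F1)** $M\in P_0$ if and only if there is no $h\neq0$ such that $h_k(Mh)_k<0$ whenever $h_k\ne0$. Equivalently, $D+M$ is nonsingular for every positive diagonal $D$.

**(F2)** The class $P_0$ is preserved by principal submatrices, principal pivots, positive row and column scalings, and the addition of nonnegative diagonal matrices.

**(F3)** For every $M$, the set of $q$ for which (1) is solvable is closed.

In Sects. 2 and 3 we assume that $M\in P_0\cap Q_0$, that $(x^0,s^0)$ is strictly feasible, and that $0<\epsilon<G_0:=(x^0)^Ts^0$.

### 2.1. Perturbed central path

In the variables $x/x^0$ and $s/s^0$ the problem has the matrix

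$$M^0=(S^0)^{-1}MX^0\in P_0\cap Q_0$$

and the starting point $(e,e)$. Until Theorem 1 we use these variables and write $M$ for $M^0$, so that $q=e-Me$. Let $\chi\ge1$ be such that every nonzero minor of $M^0$ has modulus in $[1/\chi,\chi]$. Let $L$ be any number with

$$L\ge n+\log\chi+\log(G_0/\epsilon). \tag{3}$$

For rational data, a constant multiple of the bit length of $(M,x^0,s^0,\epsilon)$ will do.

Put $\phi(t)=(t-1)/(t+1)$. For $u,\alpha\in[0,\frac14]^n$ and $0<\mu\le1$, consider the system

$$s=Mx+q,\quad (x,s)>0,\quad xs=\mu g,\qquad g=g(s,\mu):=e-(1-\mu)u+\alpha\,\phi(s). \tag{4}$$

For $u=\alpha=0$ it defines the central path. For all $u$ and $\alpha$, the starting point solves (4) with $\mu=1$. The vector $u$ perturbs the weights as soon as $\mu<1$, while $\alpha$ perturbs the slopes of the curves $x_ks_k=\mu g_k$. Define

$$\lambda_k=1-\frac{\partial\log g_k}{\partial\log s_k}=1-\frac{2\alpha_ks_k}{(1+s_k)^2g_k}.$$

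Then

$$\tfrac12\le g_k\le\tfrac54,\qquad \tfrac34\le\lambda_k\le1. \tag{5}$$

In particular, $x_k=\mu g_k/s_k$ is a strictly decreasing function of $s_k$. Since $\phi(\exp t)=\tanh(t/2)$, the first and second derivatives of $\log g_k$ and $\log\lambda_k$ with respect to $\log s_k$ and $\log\mu$ are bounded by an absolute constant.

### 2.2. Search directions

Let $v=\sqrt{xs/(\mu g)}$, and let $\psi(t)=\frac{\sqrt t}{2(1+\sqrt t)}$ be the function of [12]. Newton's method for $\psi(v^2)=\psi(e)$ gives

$$\Delta s=M\Delta x,\qquad \frac{\Delta x}{x}+\lambda\frac{\Delta s}{s}=v^{-1}-v. \tag{6}$$

For $u=\alpha=0$ this is the direction of [12].

For arbitrary positive vectors $x,s,\lambda$ put

$$P=P(x,s,\lambda):=\big(I+\mathrm{diag}(\lambda/s)\,MX\big)^{-1},$$

which exists by (F1). Then

$$s\eta=M(x\xi),\quad \xi+\lambda\eta=r\qquad\Longleftrightarrow\qquad \xi=Pr,\quad \eta=(r-Pr)/\lambda. \tag{7}$$

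We need the following consequence of Rump's theorem [16]; see [15, Lemma 2.8 and Theorem 2.10]. If $A\in P_0$ and $P=(I+A)^{-1}$, then for distinct indices $k_1,\dots,k_m$ with $m\ge1$,

$$|P_{k_1k_2}P_{k_2k_3}\cdots P_{k_mk_1}|\le(3+2\sqrt2)^m\le6^m. \tag{8}$$

Set $c=1/(150nL)$ and define

$$\pi_j(P)=\max\prod_{l=1}^m c\,|P_{k_lk_{l-1}}|,\qquad \Pi(P)=\max_j\pi_j(P). \tag{9}$$

The first maximum is over all sequences of distinct indices $j=k_0,k_1,\dots,k_m$ with $m\ge0$. The empty product is $1$. By (8), allowing repeated indices does not increase the maximum. Hence

$$\pi_j\ge1,\qquad c\,|P_{ij}|\,\pi_i\le\pi_j\quad\text{for all }i,j, \tag{10}$$

and the Bellman–Ford algorithm computes $\pi$ in $O(n^3)$ operations.

### 2.3. Generic algorithm

Below, $\gamma>0$ is a small absolute constant, fixed in Lemma 5.

> **Feasible IPM for $(P_0\cap Q_0)$-LCP**
>
> **Input:** the scaled problem, the accuracy $\epsilon$, and $L$ satisfying (3).
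>
> **begin**
>
> &emsp;draw $(u,\alpha)$ uniformly from $[0,\frac14]^{2n}$;
>
> &emsp;$x:=e$; $s:=e$; $\mu:=1$;
>
> &emsp;**while** $2\mu G_0>\epsilon$ **do**
>
> &emsp;&emsp;compute $P=P(x,s,\lambda)$ and solve (6);
>
> &emsp;&emsp;$\theta:=\gamma^2c^2/(n^3\,\Pi(P))$;
>
> &emsp;&emsp;$x:=x+\Delta x$; $s:=s+\Delta s$; $\mu:=(1-\theta)\mu$;
>
> &emsp;**end**
>
> &emsp;return $(x^0x,\ s^0s)$.
>
> **end**

We assume exact real arithmetic. An iteration uses $O(n^3)$ operations and $n$ square roots.

## 3. Analysis of the algorithm

### 3.1. Existence of the path

Level sets of the gap can be unbounded in our class. For example, take $M=\begin{pmatrix}0&-1\\0&0\end{pmatrix}$ and $q=(2,1)^T$. All points $x=(t,2)^T$ with $t\ge0$ are feasible and have the same gap as $(e,e)$. We therefore need another source of compactness. A closely related fact, that strongly degenerate complementary cones of dimension $n-1$ lie on the boundary of the set of solvable $q$, is proved in [19]. We give a direct proof of what we need.

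**Lemma 1.** *If $M\in P_0\cap Q_0$ and $D$ is a nonnegative diagonal matrix, then $M+D\in P_0\cap Q_0$.*

*Proof.* By (F2) and induction, it suffices to show that $M+D\in Q_0$ for $D=d\,e_ne_n^T$ with $d>0$.

Call a solution of (1) *regular* if $x+s>0$ and the principal submatrix of $M$ on the support of $x$ is nonsingular. A regular solution is the only solution. Indeed, a principal pivot on its support makes the constant vector positive, and a second solution would then violate (F1).

Call $q$ *generic* if it lies in no proper subspace spanned by columns of $[I,-M]$. For generic $q$ every solution is regular. The vectors $q$ that are feasible for $M+D$ form a convex cone with nonempty interior. By (F3), it is enough to solve $\mathrm{LCP}(M+D,q)$ for generic $q$ in this cone.

Let $A\subset R^2$ be the convex set of pairs $(x_n,s_n)$ that arise from $s=Mx+q$ with $x_k,s_k\ge0$ for $k<n$. Let $\Gamma\subset A$ consist of the pairs that arise when, in addition, $x_ks_k=0$ for $k<n$. The set $\Gamma$ is a finite union of polyhedra, so it is closed. For $a\in R^2$ put

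$$H(a)=\{p\ge a:\ p_1=a_1\text{ or }p_2=a_2\},\qquad q^a=q+a_1Me_n-a_2e_n.$$

Moving the origin of the last pair to $a$ produces $\mathrm{LCP}(M,q^a)$. Since $M\in Q_0$,

$$a\le p\ \text{ for some }p\in A\quad\Longrightarrow\quad \Gamma\cap H(a)\ne\emptyset. \tag{11}$$

Moreover, $q^a$ is generic for all $a$ outside finitely many lines.

We claim that $\Gamma$ is totally ordered. Suppose that $y,z\in\Gamma$ satisfy $y_1<z_1$ and $y_2>z_2$. Their midpoint $m$ lies in $A$. Choose $a$ with $y_1<a_1<m_1$ and $z_2<a_2<m_2$ such that $q^a$ is generic. By (11), $\mathrm{LCP}(M,q^a)$ has a regular solution, which gives a point $p\in H(a)\setminus\{a\}$.

If $p_1=a_1$, put $b=(a_1,z_2)$; then $p$ and $z$ are distinct points of $H(b)$. If $p_2=a_2$, put $b=(y_1,a_2)$; then $p$ and $y$ are distinct points of $H(b)$. In both cases the regular solution stays regular for $q^b$, because only the positive member of its last pair has increased. It is not the only solution, which is a contradiction. The claim follows.

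Let $f(p)=\min\{p_1,\,p_2+dp_1\}$, a nondecreasing function. Feasibility for $M+D$ means that $f(\bar p)\ge0$ for some $\bar p\in A$. We must find a zero of $f$ on $\Gamma$.

By (11) there are points $p^t\in\Gamma\cap H(\bar p-(t,t))$ for all $t\ge0$. We have $f(p^0)\ge0$. For $t>0$, one coordinate of $p^t$ is smaller than that of $p^0$, so $p^t\le p^0$. Consequently $f(p^t)<0$ for large $t$. Fix such a $t$.

Suppose that $f$ has no zero on $\Gamma$. The compact chain $\{p\in\Gamma:p^t\le p\le p^0\}$ then has a least point $p^+$ with $f>0$ and a greatest point $p^-$ with $f<0$. Every point of $\Gamma$ is either $\ge p^+$ or $\le p^-$, and $p^-\le p^+$ with $p^-\neq p^+$. For small $\delta>0$, the set $H(p^+-(\delta,\delta))$ therefore misses $\Gamma$. This contradicts (11). □

**Lemma 2.** *Every feasible pair of the scaled problem with $\min\{x_k,s_k\}<1$ for all $k$ satisfies $\|(x,s)\|_\infty\le R_0:=3n\chi^2$.*

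*Proof.* We first show that $\mathrm{LCP}(M,p)$ has a bounded solution set whenever it is strictly feasible. Otherwise the solution set, a finite union of polyhedra, contains a ray $(x^t,s^t)$ with $x^t=\hat x+ty$ and $0\ne y\ge0$. Let $B$ be the support of $y$, and let $e_B$ be its indicator vector. Put

$$D=\delta\,\mathrm{diag}(e-e_B),\qquad p'=p-D\hat x-\delta e_B.$$

For small $\delta>0$ the problem $\mathrm{LCP}(M+D,p')$ is feasible. By Lemma 1 it has a solution $(x',s')$. The vector $h=x^t-x'$ satisfies

$$Mh=s^t-s'-Dh-\delta e_B.$$

For $k\notin B$, complementarity gives $h_k(s^t_k-s'_k)\le0$, and so $h_k(Mh)_k\le-\delta h_k^2$. For $k\in B$ and large $t$ we have $h_k>0$ and $s_k^t=0$, and so $h_k(Mh)_k<0$. This contradicts (F1).

Now let $m=\min\{x,s\}<e$. The pair $(x-m,s-m)$ solves $\mathrm{LCP}(M,p)$ with $p=(I-M)(e-m)$, and $(e-m,e-m)$ is strictly feasible for this problem. The smallest face of its feasible region that contains $(x-m,s-m)$ consists of solutions, so it is a polytope.

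The nonzero coordinates of each vertex are entries of $E^{-1}p$ for some basis $E$ of $[I,-M]$. By Cramer's rule the entries of $E^{-1}[I,-M]$ have modulus at most $\chi^2$. Thus the coordinates of the vertices are at most $2n\chi^2$, and the bound follows. □

**Lemma 3.** *For all $u,\alpha\in[0,\frac14]^n$ and $0<\mu\le1$, system (4) has a unique solution $z(\mu)=(x(\mu),s(\mu))$. It depends smoothly on $(\mu,u,\alpha)$, and its coordinates lie in $[\mu/(2R_0),R_0]$.*

*Proof.* In each coordinate pair, two solutions lie on the same strictly decreasing curve. By (F1) they coincide. The Jacobian of $\log(xs/(\mu g))$ with respect to $\log x$ is $P^{-1}$, so the implicit function theorem applies at every solution.

If $\mu<1$ and $s_k\ge1$, then $x_k\le\mu g_k(e,\mu)<1$. Lemma 2 gives the upper bound, and $xs\ge\mu e/2$ gives the lower bound. The set of $\mu$ for which (4) is solvable is therefore open and closed in $(0,1]$. It contains $1$. □

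We write $P(\mu)$, $\pi(\mu)$ and $\Pi(\mu)$ for the quantities of Sect. 2.2 at $z(\mu)$.

### 3.2. Effect of an iteration

The next two lemmas adapt the weighted-norm analysis of [15] to system (4) and direction (6).

**Lemma 4.** *Let $P=P(x,s,\lambda)$ and $P'=P(x',s',\lambda')$. Suppose that the logarithms of corresponding coordinates of the two triples differ by at most $h_0:=c/(12n^2)$. Then $\pi(P)/3\le\pi(P')\le3\pi(P)$.*

*Proof.* Put $E=\mathrm{diag}(\lambda's/(\lambda s'))$, $F=\mathrm{diag}(x'/x)$ and $H=(EF)^{-1}-I$. Then $|H_{kk}|\le4h_0$ and

$$P'=F^{-1}(P^{-1}+H)^{-1}E^{-1}.$$

By (10), the $(i,j)$ entry of $(PH)^lP$ has modulus at most $(4h_0n/c)^l\,\pi_j/(c\pi_i)$. Summing the Neumann series gives

$$c\,|P'_{ij}|\le\frac{\exp(3h_0)}{1-1/(3n)}\,\frac{\pi_j}{\pi_i}\le\exp(1/n)\,\frac{\pi_j}{\pi_i}.$$

Along a sequence in (9) these ratios telescope, so $\pi_j(P')\le3\pi_j(P)$. The other inequality follows by symmetry. □

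**Lemma 5.** *There is an absolute constant $\gamma>0$ for which the following holds, for every $(u,\alpha)$. All iterates are strictly feasible. Each iterate satisfies $\mu e/3\le xs\le2\mu e$, as does the segment joining it to the next iterate. An iteration that replaces $\mu$ by $\mu^+$ satisfies*

$$\int_{\mu^+}^{\mu}\Pi(t)\,\frac{dt}{t}\ge\frac{\gamma^2c^2}{9n^3}. \tag{12}$$

*Proof.* In this proof the constants in $O(\cdot)$ are absolute and independent of $\gamma$. Put $\|r\|_\mu=\max_k\pi_k(\mu)|r_k|$, and for a pair of vectors take the larger of the two norms. Note that $\|r\|_\infty\le\|r\|_\mu$. By (5) and (10), the solution of (7) at $z(\mu)$ satisfies

$$\|(\xi,\eta)\|_\mu\le K\|r\|_\mu,\qquad K:=2n/c. \tag{13}$$

Let $\rho=\gamma c/n^2$, so that $K\rho\le2\gamma$. We prove by induction that the iterate $z=(x,s)$ satisfies

$$\|\log(z/z(\mu))\|_\mu\le\rho. \tag{14}$$

Initially the left side is zero. Assume (14), and let $\hat\Pi$ be the value of $\Pi(P)$ computed by the algorithm. For small $\gamma$, Lemma 4 shows that $\hat\Pi$ and $\Pi(\mu)$ differ by a factor of at most $3$.

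*The Newton step.* Write $a=\log(x/x(\mu))$, $b=\log(s/s(\mu))$ and $\delta_k=\max\{|a_k|,|b_k|\}$. Let $\lambda^*$ be the value of $\lambda$ at $z(\mu)$. Taylor's theorem gives

$$\lambda_k=\lambda_k^*+O(\delta_k),\qquad v_k^{-1}-v_k=-a_k-\lambda^*_kb_k+O(\delta_k^2).$$

Write the new point as $x^+=x(\mu)(e+\xi)$ and $s^+=s(\mu)(e+\eta)$. Then

$$\Delta x_k/x_k=\xi_k-a_k+O(\delta_k|\xi_k|+\delta_k^2),$$

and similarly for $\Delta s_k/s_k$. Substitution in (6) yields

$$\xi_k+\lambda_k^*\eta_k=O\big(\delta_k^2+\delta_k|\xi_k|+\delta_k|\eta_k|\big).$$

Both $z^+$ and $z(\mu)$ satisfy $s=Mx+q$, so (13) applies. For $\rho^+=\|(\xi,\eta)\|_\mu$ it gives $\rho^+=O(K\rho^2+K\rho\rho^+)$. For small $\gamma$ we conclude that $\rho^+=O(\gamma\rho)$. Hence $z^+>0$ and

$$\|\log(z^+/z(\mu))\|_\mu=O(\gamma\rho). \tag{15}$$

*The update of $\mu$.* The derivative of $\log z(t)$ with respect to $\log t$ solves (7) with $r=e+tu/g$, and $e\le r\le\frac32e$. Its $\|\cdot\|_t$-norm is thus at most $\frac32K\Pi(t)$.

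Let $t$ decrease from $\mu$ to $\mu^+$. As long as Lemma 4 applies to $P(\mu)$ and $P(t)$, this derivative has $\|\cdot\|_\mu$-norm $O(K\hat\Pi)$. Therefore

$$\|\log(z(t)/z(\mu))\|_\mu=O(K\hat\Pi\theta)=O(\gamma\rho). \tag{16}$$

The vector $\log\lambda$ also changes by $O(\gamma\rho)$, because $\theta\le\gamma\rho$. For small $\gamma$ these changes are below $h_0/2$. By continuity, Lemma 4 and (16) apply on all of $[\mu^+,\mu]$.

Combining (15), (16) and Lemma 4, we get $\|\log(z^+/z(\mu^+))\|_{\mu^+}=O(\gamma\rho)$. This is at most $\rho$ for small $\gamma$, which completes the induction.

By (14) and (15), the segment from $z$ to $z^+$ lies within a factor $\exp(\rho)$ of $z(\mu)$. The bounds on $xs$ now follow from (5). Finally, $\Pi(t)\ge\hat\Pi/9$ on $[\mu^+,\mu]$ and $\log(\mu/\mu^+)\ge\theta$, which gives (12). □

### 3.3. Average size of the path products

It remains to bound $\Pi(\mu)$ on average. We first replace path products by minors. For a set $U$ of indices, we abbreviate $U\cup\{i\}$ to $U+i$.

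**Lemma 6.** *If $\Pi(P)>1$, there are indices $i\ne j$ and a set $U$ containing neither of them such that*

$$\Pi(P)\le(2c)^{|U|+1}\,|\det P_{U+i,\,U+j}|.$$

*Proof.* Label a sequence that attains $\Pi(P)$ as $0,1,\dots,m$, where $m\ge1$. Put

$$b_l=\prod_{k=1}^l\frac{|P_{k,k-1}|}{6},\qquad B_{lk}=\frac{P_{lk}\,b_k}{6\,b_l}.$$

Then $|B_{l,l-1}|=1$. For $k\ge l$, inequality (8) for the cycle through $l,l+1,\dots,k$ gives $|B_{lk}|\le1$. For $k<l-1$, skipping the indices between $k$ and $l$ cannot increase the product in (9). This gives

$$|B_{lk}|\le(6c)^{l-k-1}\le25^{-(l-k-1)}.$$

Define $E_{lk}=5^{\,l-k}B_{l,k-1}$ for $1\le l,k\le m$. The diagonal entries of $E$ have modulus $1$, and $|E_{lk}|\le5^{-|l-k|}$. The off-diagonal moduli in each row sum to less than $\frac12$, so Gershgorin's theorem gives $|\det E|\ge2^{-m}$. On the other hand,

$$|\det E|=\frac{|\det P_{\{1,\dots,m\},\{0,\dots,m-1\}}|}{\prod_{l=1}^m|P_{l,l-1}|}.$$

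Take $j=0$, $i=m$ and $U=\{1,\dots,m-1\}$. □

We can now introduce the parameter that replaces $\kappa$.

**Definition 1.** Let $M\in P_0$. Choose a principal submatrix $N$, one of its indices $j$, a vector $p$, and numbers $\beta_k\in[\frac34,1]$, $\alpha_k\in[0,\frac14]$ and $d_k>0$. The associated *test arc* $\mathcal C$ is the set of $x>0$ such that $s=Nx+p>0$ and

$$x_ks_k=\beta_k+\alpha_k\phi(s_k/d_k)\quad(k\ne j),\qquad \tfrac12\le x_js_j\le\tfrac54. \tag{17}$$

The *crossing number* $\nu(M)$ is the least $\nu\ge1$ such that

$$\int_a^{a+1}\#\{x\in\mathcal C:\ \log x_i=y\}\,dy\le\nu$$

for all test arcs, all indices $i\ne j$ of $N$, and all $a\in R$.

A change of variables shows that $\nu(DMD)=\nu(M)$ for every positive diagonal $D$. In particular, the original and scaled matrices have the same crossing number when the start is central, that is, when $x^0s^0=\mu^0e$. The algorithm does not need to know $\nu$.

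**Lemma 7.** *Fix $0<\mu<1$, and put*

$$\tau=1-\mu,\qquad J=2\log(2R_0^2/\mu)+8+8\log(1/\tau).$$

*For all $i\ne j$ and all sets $U$ containing neither index,*

$$\mathbb E\,|\det P(\mu)_{U+i,\,U+j}|\le\frac{\nu(M)}{\tau}\,(10J)^{|U|+1}.$$

*Proof.* Write $(x,s)=z(\mu)$, $\phi_k=\phi(s_k)$ and $f_k=\max\{\tau,|\phi_k|\}$. Differentiating (4) gives

$$\frac{\partial\log x}{\partial u_k}=-\frac{\tau}{g_k}Pe_k,\qquad \frac{\partial\log x}{\partial\alpha_k}=\frac{\phi_k}{g_k}Pe_k. \tag{18}$$

We first bound $1/f_k$ in terms of $x_k$. We have $|\log g_k|\le2|g_k-1|\le f_k$. If $f_k\le\frac12$, then also $|\log s_k|\le3f_k$, and so $|\log(x_k/\mu)|\le4f_k$. In all cases,

$$\frac1{f_k}\le\omega(\log x_k),\qquad \omega(y):=\frac{1}{\max\{\tau,\ \min\{\frac12,\ \frac14|y-\log\mu|\}\}}.$$

By Lemma 3, $\log x_k$ lies in a fixed interval $Y$ of length $\log(2R_0^2/\mu)$. Splitting at $|y-\log\mu|=4\tau$ and $|y-\log\mu|=2$ gives

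$$\int_Y\omega(y)\,dy\le J. \tag{19}$$

For $T\subseteq U$, let $\Omega_T$ be the event that $\{k\in U:|\phi_k|>\tau\}=T$. Let $t$ be the vector of the following $|U|+1$ parameters:

$$\alpha_k\ \ (k\in T),\qquad u_k\ \ (k\in U\setminus T),\qquad u_j.$$

Condition on all the other parameters. Then $t$ has density $4^{|U|+1}$ on its cube. Consider the map $\Phi(t)=\log x_{U+i}$. By (18) and (5), on $\Omega_T$ we have

$$|\det\Phi'(t)|\ge\Big(\frac45\Big)^{|U|+1}\,\tau\prod_{k\in U}f_k\cdot|\det P_{U+i,\,U+j}|.$$

Let $m(y)$ be the number of $t\in\Omega_T$ with $\Phi(t)=y$. By the area formula, the conditional expectation of $|\det P_{U+i,U+j}|\,1_{\Omega_T}$ is at most

$$\frac{5^{|U|+1}}{\tau}\int_{Y^{|U|+1}}m(y)\prod_{k\in U}\omega(y_k)\,dy. \tag{20}$$

Fix $y_U$, and hence $x_U$. The coordinates of $x$ outside $U$, divided by $\sqrt\mu$, lie on a test arc for the principal submatrix outside $U$. This arc has $\beta_k=1-\tau u_k$ and $d_k=1/\sqrt\mu$. It depends only on $y_U$ and on the conditioned parameters.

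A point of the arc determines $x$, and therefore $s$. It then determines $t\in\Omega_T$: each component of $t$ occurs linearly in its own equation of (4), and its coefficient in $g_k$ is $-\tau$ or $\phi_k$, which is nonzero on $\Omega_T$. Covering $Y$ by at most $J$ unit intervals, we obtain

$$\int_Y m(y)\,dy_i\le J\,\nu(M).$$

By (19), expression (20) is at most $(5J)^{|U|+1}\nu(M)/\tau$. Summing over the $2^{|U|}$ sets $T$ finishes the proof. □

We now return to the original variables.

**Theorem 1.** *Let $M\in P_0\cap Q_0$, let $(x^0,s^0)$ be any strictly feasible pair for $\mathrm{LCP}(M,q)$, let $0<\epsilon<(x^0)^Ts^0$, and let $L$ satisfy (3). For every $(u,\alpha)$ the algorithm is well defined and returns an $\epsilon$-solution. The expected number of iterations is*

$$O\big(n^6\,\nu(M^0)\,L^3\big),\qquad M^0=(S^0)^{-1}MX^0,$$

*with an absolute constant. For a central start, $\nu(M^0)=\nu(M)$.*

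*Proof.* Since $\theta\le\frac12$, every value of $\mu$ in the run is at least $\mu_*=\exp(-L)/4$. The function $\Pi$ is continuous on $[\mu_*,1]$, so (12) shows that the run is finite. By Lemma 5 the output is strictly feasible and has gap at most $2\mu G_0\le\epsilon$.

At the start, $P^{-1}=I+\mathrm{diag}(\lambda)M^0$. Its determinant is at least $1$, and each of its minors has modulus at most $2^n\chi$. By Jacobi's identity the same upper bound holds for the minors of $P$. Lemma 6 gives $\Pi(1)\le2^n\chi$. The first iteration thus has

$$\theta\ge\tau_*:=\frac{\gamma^2c^2}{n^32^n\chi},\qquad\text{where }\ \log(1/\tau_*)=O(L).$$

By (12), the number of later iterations is at most

$$\frac{9n^3}{\gamma^2c^2}\int_{\mu_*}^{1-\tau_*}\Pi(\mu)\,\frac{d\mu}{\mu}. \tag{21}$$

On this range $J=O(L)$, and so $cJ=O(1/n)$. Lemmas 6 and 7 give

$$\mathbb E\,\Pi(\mu)\le1+\frac{\nu(M^0)}{1-\mu}\sum_{i\ne j}\sum_U(20cJ)^{|U|+1}
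\le1+\frac{\nu(M^0)}{1-\mu}\,20n^2cJ\,(1+20cJ)^n=O\Big(\frac{n\,\nu(M^0)}{1-\mu}\Big).$$

The integral of $1/(\mu(1-\mu))$ over $[\mu_*,1-\tau_*]$ is $O(L)$, and $n^3/c^2=O(n^5L^2)$. Taking expectations in (21) proves the bound. □

## 4. Matrix classes

### 4.1. Bounds on the crossing number

A $Z$-matrix is one whose off-diagonal entries are nonpositive. The graph of $M$ joins $i\ne j$ when $M_{ij}\ne0$ or $M_{ji}\ne0$.

**Lemma 8.** *Let $M\in P_0$ have order $n$.*

*(a) $\nu(M)\le3^{n-1}$.*

*(b) If $M$ has rank $r$, then $\nu(M)\le(2n)^r$.*

*(c) If $M\in P_*(\kappa)$, then $\nu(M)\le\sqrt{1+4\kappa}$.*

*(d) If $M$ is a $Z$-matrix, or if its graph is a forest, then $\nu(M)=1$.*

*(e) If $M$ is block diagonal, then $\nu(M)$ is at most the largest crossing number of a block.*

*Proof.* The uniqueness and Jacobian arguments of Lemma 3 use only (F1). They show that a test arc is a smooth curve, parametrized injectively by $w=x_js_j$ on a relatively open subset of $[\frac12,\frac54]$. By Sard's theorem, almost every $y$ is a regular value of $\log x_i$ on this curve.

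(a) For a regular value $y$, the points to be counted are nonsingular solutions of $x_i=\exp y$ and the equations in (17). After clearing denominators, these are one linear equation and at most $n-1$ cubic equations. Bézout's theorem gives the bound.

(b) Write $N=BC$, where $C$ has $r$ rows. Put $\zeta=Cx$, so that $s=B\zeta+p$. For $k\ne j$, (17) expresses $x_k$ as a linear function of $s_k$ divided by $s_k(s_k+d_k)$. Eliminating these $x_k$ leaves the unknowns $(\zeta,x_j)$ and preserves nonsingularity. The $r$ equations $\zeta=Cx$ then have degree at most $2n$. Prescribing $x_i$ amounts to prescribing $s_i$, which is one linear equation. Bézout's theorem applies again.

(c) Let a dot denote differentiation with respect to $\log w$, and put $\xi=\dot x/x$. For $k\ne j$, the bounds (5) give

$$\dot x_k\dot s_k=-x_ks_k\,\xi_k^2/\lambda_k\le-\xi_k^2/2.$$

Since $\dot x_j/x_j+\dot s_j/s_j=1$, we have $\dot x_j\dot s_j\le w/4\le5/16$. Now $\dot s=N\dot x$ and $N\in P_*(\kappa)$, so $\xi_i^2\le1+4\kappa$. The range of $\log w$ has length at most $\log\frac52<1$. The integral of the number of crossings over all levels equals $\int|\xi_i|\,d\log w$, which is at most $\sqrt{1+4\kappa}$.

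(d) Let $h=x'-x$, where $x$ and $x'$ are points of the arc with parameters $w<w'$. For $k\ne j$ we have $(Nh)_k=-D_{kk}h_k$ for some $D_{kk}>0$. With bars denoting midpoints,

$$w'-w=\bar s_jh_j+\bar x_j(Nh)_j.$$

Setting $D_{jj}=\bar s_j/\bar x_j$, we see that $h$ is a positive multiple of $(D+N)^{-1}e_j$.

If $N$ is a $Z$-matrix, then $D+N$ is a nonsingular M-matrix, and its inverse is nonnegative. If the graph is a forest, then $(D+N)^{-1}_{ij}$ vanishes when no path joins $i$ and $j$. Otherwise it is the product of the entries of $-N$ along the unique path, multiplied by a ratio of positive principal minors of $D+N$.

In both cases this entry has a weak sign that does not depend on $D$. Thus $x_i$ is monotone in $w$, and it takes all but countably many values at most once.

(e) By uniqueness, the coordinates outside the block containing $j$ are constant on the arc. □

The hypotheses of (a), (b) and (d), and the block structure in (e), are unaffected by row and column scaling. Every $Z$-matrix is in $Q_0$ [5]. Theorem 1 therefore gives the following bounds.

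**Corollary 1.** *The expected number of iterations of the algorithm satisfies the bounds in Table 1.*

| Matrix | Strictly feasible start | Expected iterations |
|---|---|---|
| $P_*(\kappa)$ | central | $O(n^6\sqrt{1+\kappa}\,L^3)$ |
| $Z$-matrix in $P_0$ | arbitrary | $O(n^6L^3)$ |
| $P_0\cap Q_0$, tridiagonal or with forest graph | arbitrary | $O(n^6L^3)$ |
| $P_0\cap Q_0$, rank $r$ | arbitrary | $O(n^6(2n)^rL^3)$ |
| $P_0\cap Q_0$, block diagonal with blocks of order at most $b$ | arbitrary | $O(n^63^bL^3)$ |

Table 1: Consequences of Theorem 1.

Each of the last four families contains non-sufficient matrices (for $r\ge1$ and $b\ge2$), as the matrix at the beginning of Sect. 3.1 shows.

For an example in every dimension $n\ge2$, let $T$ be a stochastic matrix with an absorbing state $j$, and suppose that $T_{ij}>0$ for some $i\ne j$. The matrix $M=I-T$ arises in undiscounted optimal stopping, and it is a $Z$-matrix in $P_0$. For $h=e_i+te_j$ with $t$ large, the only nonzero product $h_k(Mh)_k$ is negative. Hence $M$ lies in no class $P_*(\kappa)$.

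Polynomial combinatorial algorithms are known for $Z$-matrices [3] and for tridiagonal $P$-matrices [10]. The point of Table 1 is that one interior-point algorithm covers all these cases without being told the structure.

### 4.2. The largest classes

The Newton systems of [7, 12, 14] reduce to systems with the matrix $S+XM$. The next lemma records the easy converse to Theorem 1.

**Lemma 9.** *Suppose that, for every $q$ with a strictly feasible pair, $S+XM$ is nonsingular at all strictly feasible pairs and $\epsilon$-solutions exist for all $\epsilon>0$. Then $M\in P_0\cap Q_0$.*

*Proof.* Every positive pair is strictly feasible for some $q$, so (F1) gives $M\in P_0$. Let $(x,s)$ be an $\epsilon$-solution and put $m=\min\{x,s\}$. Then $\|m\|^2\le\epsilon$, and $(x-m,s-m)$ solves $\mathrm{LCP}(M,q+Mm-m)$. By (F3), every strictly feasible problem is solvable. The corresponding vectors $q$ are dense among the feasible ones, so (F3) gives $M\in Q_0$. □

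Unlike (2), the bound of Theorem 1 involves the size of the starting point even when that point is central. We finally show that this cannot be avoided.

Fix $0<\sigma\le\frac16$. Call a sequence of strictly feasible pairs *$\sigma$-path-following* if

- every member satisfies $xs\ge\sigma\,(x^Ts/n)\,e$, and
- the gap is at most $(x^0)^Ts^0/\sigma$ on the segments joining consecutive members.

No restriction is placed on directions or step lengths. From a central start, our algorithm generates such a sequence by Lemma 5. So does the algorithm of [12], by Corollary 1 and equation (13) of that paper.

**Theorem 2.** *Let $M\in P_0$ be non-sufficient. There is a constant $C=C(M)\ge1$ with the following property. For every $t\ge C$ there are a vector $q$ and a strictly feasible pair with $x^0s^0=e$ and coordinates in $\{1,t^{\pm1},t^{\pm2}\}$, such that every $\sigma$-path-following sequence from this pair needs at least*

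$$\frac{\log(t/C)}{\log(16n^2/\sigma^2)}$$

*steps to reduce the gap from $n$ to less than $\frac14$.*

*Proof.* A $P_0$-matrix of order one is sufficient, so $n\ge2$. Cottle and Guu [4] proved that a matrix is sufficient if all $2\times2$ principal submatrices of all its principal pivot transforms are sufficient. A principal pivot only exchanges some $x_k$ with $s_k$, which does not affect the statement. We may therefore assume that the principal submatrix of $M$ on some $\{i,j\}$ is non-sufficient.

If its off-diagonal entries were both zero or both nonzero, a positive row scaling would make it positive semidefinite. If it were triangular with positive diagonal, it would be a $P$-matrix. Each case implies sufficiency. Hence, after relabeling,

$$M_{ij}\ne0,\qquad M_{ji}=0,\qquad M_{ii}M_{jj}=0.$$

Put $x^0_k=t^{-2}$ for $k\ne i,j$. Put $(x_i^0,x_j^0)=(1,t)$ if $M_{jj}=0$, and $(x_i^0,x_j^0)=(t,1)$ otherwise. Let $s^0=e/x^0$ and $q=s^0-Mx^0$.

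Consider a feasible pair with $(x,s)\le H(x^0,s^0)$, where $H\ge1$, and write $h=x-x^0$. Then $|h|\le Hx^0$ and $|Mh|\le Hs^0$. In the following estimates the constants depend only on $M$.

If $M_{jj}=0$, row $i$ gives $h_j=O(H)$ and row $j$ gives $(Mh)_j=O(H/t^2)$. Otherwise $M_{ii}=0$, so row $i$ gives $h_j=O(H/t)$, and then row $j$ gives $(Mh)_j=O(H/t)$. In both cases,

$$x_j/x_j^0=1+O(H/t),\qquad s_j/s_j^0=1+O(H/t).$$

For a suitable $C$, the inequality $H\le t/C$ therefore forces $x_js_j\ge\frac14$.

Now let $(x,s)$ and $(x',s')$ be consecutive members of the sequence, with $x^Ts\ge\frac14$. The gap at their midpoint is at most $n/\sigma$. Hence $x'_ks_k$ and $x_ks'_k$ are at most $4n/\sigma$. Also $x_ks_k\ge\sigma/(4n)$. It follows that no coordinate grows by a factor larger than $16n^2/\sigma^2$ in this step. If the gap first falls below $\frac14$ after $N$ steps, then $(16n^2/\sigma^2)^N>t/C$. □

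For a fixed rational non-sufficient $P_0$-matrix, a fixed reduction of the gap thus requires a number of steps proportional to the input length, in the worst case. Together with (2) and Väliaho's theorem, this gives a characterization.

**Corollary 2.** *Let $M\in P_0$ and $0<\sigma\le\frac16$. Then $M$ is sufficient if and only if there is a constant $C'(M)$ with the following property. For every $q$, every central start and every $0<\epsilon<(x^0)^Ts^0$, some $\sigma$-path-following sequence reaches an $\epsilon$-solution within $C'(M)\big(1+\log((x^0)^Ts^0/\epsilon)\big)$ steps.*

## 5. Conclusions and remarks

Among $P_0$-matrices, the sufficient ones are exactly those for which path-following, in the sense of Sect. 4.2, admits a bound that is uniform in the data. They are not the limit for bounds that are polynomial in the input length and a matrix parameter. In expectation, such a bound holds on all of $P_0\cap Q_0$, from every strictly feasible point and without any boundedness assumption. Lemma 9 shows that this class is maximal when Newton systems must always be nonsingular. It does not address methods that tolerate singular systems.

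The step rule was designed for the proof and has not been tested numerically. We have not optimized the exponents of $n$ and $L$, or analyzed finite precision. It remains open whether the random choice can be removed, and whether the cubic dependence on $L$ can be lowered to the linear dependence allowed by Theorem 2.
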